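# A Dimension-Free Integrality Gap for Orthogonal Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting one orthonormal eigenbasis to $m$ real symmetric $n\times n$ matrices is a nonconvex problem that arises in source separation, common principal component analysis and multi-view spectral learning. Replacing the basis by a redundant tight frame gives a semidefinite relaxation. We prove that its integrality gap is bounded by a polynomial in $m$, with no dependence on $n$ and no assumption on eigengaps or noise. The proof is a multiscale rounding scheme that converts any feasible frame into an orthonormal basis. It yields a polynomial-time algorithm with a certified dimension-free approximation ratio. It also shows that any fixed number of real symmetric matrices with commutators of size $\delta$ in normalized Frobenius norm lie within $O(\delta^{1/2})$ of commuting ones, which is the optimal rate.

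**Keywords:** Joint diagonalization; Common principal components; Semidefinite relaxation; Almost commuting matrices; Localized bases.

## 1 Introduction

Many learning problems ask for a single orthonormal basis that nearly diagonalizes several symmetric matrices. The matrices may be group covariances (Flury, 1984), cumulant slices in independent component analysis (Cardoso & Souloumiac, 1993), projections of a moment tensor (Kuleshov et al., 2015), or graph Laplacians of different views of the data (Bronstein et al., 2013). Because of sampling noise and misspecification they do not commute, and one minimizes the sum of squared off-diagonal entries.

The standard solvers are local methods without global guarantees. He & Kressner (2024) pointed this out and proved a gap-free guarantee for a randomized spectral method. Their bound on the squared error exceeds the optimum by a factor of order $n^7m^2$. A related question is whether the optimum can be estimated from something tractable. Glashoff & Bronstein (2013) proposed commutators for this purpose and left realistic bounds for further research.

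We address both questions through a convex relaxation, which allows any number of vectors $w_x$ with $\sum_x w_xw_x^T=I$. Returning to exactly $n$ vectors is difficult. After most of a basis has been chosen, orthogonality may force the last vectors to mix distant parts of the spectrum, and a loss at every spectral scale would make the ratio grow with $n$. We show that over the real numbers these losses are summable.

Our main contribution is a bound of $(2m)^C$ on the integrality gap, attained by an efficient rounding algorithm. It rests on a statement of independent interest: every real subspace whose projector is localized in mean square has a comparably localized orthonormal basis. We deduce an approximation algorithm and a sharp commutator bound.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $a^T$, $\bar a$, $a^*$ for the transpose, entrywise conjugate and adjoint. A contraction is a matrix with $\|a\|\le1$. Projections are orthogonal. The letter $C$ denotes an absolute constant, and $M$ denotes a quantity of the form $(2m)^C$. Both may change from line to line.

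Rows and columns will often carry positions in $\mathbb R^m$, with repetitions allowed. We use the same symbol for an index and its position. Such a matrix has *range* $r$ if $a_{xy}=0$ whenever $\|x-y\|_\infty>r$. Ranges add under multiplication. The *energy* is
$$\mathcal E(a)=\sum_{x,y}\|x-y\|_2^2\,|a_{xy}|^2=\sum_{k=1}^m\|\Lambda_ka-a\Lambda_k'\|_F^2,$$
where the diagonal matrices $\Lambda_k,\Lambda_k'$ list the $k$th coordinates of the row and column positions. The second expression gives
$$\mathcal E(ab)^{1/2}\le \mathcal E(a)^{1/2}\|b\|+\|a\|\,\mathcal E(b)^{1/2}.\tag{2.1}$$

### 2.2 Problem Statement

Given real symmetric $A_1,\dots,A_m\in\mathbb R^{n\times n}$ with $m\ge2$, let
$$f(Q)=\sum_{k=1}^m\|\operatorname{offdiag}(Q^TA_kQ)\|_F^2,\qquad \mathrm{OPT}=\min_{Q\in\mathcal O(n)}f(Q).$$
Equivalently, OPT is the squared Frobenius distance to the set of commuting real symmetric families.

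Put $H(x)=\sum_k(A_k-x_kI)^2$. If $q_1,\dots,q_n$ are the columns of $Q$, then $f(Q)=\sum_i\min_xq_i^TH(x)q_i$. For a finite set $X\subset\mathbb R^m$, consider the semidefinite program
$$\min\Big\{\sum_{x\in X}\operatorname{tr}\{H(x)S_x\}:\ S_x\succeq0,\ \sum_{x\in X}S_x=I\Big\}.\tag{2.2}$$
Let SDP be the infimum of its value over all $X$. Then $\mathrm{SDP}\le\mathrm{OPT}$.

Splitting each $S_x$ into rank-one terms gives a *fractional solution*. This is a matrix $W\in\mathbb R^{N\times n}$ with $W^TW=I$ whose rows carry positions. We call its row indices *sites*. Its objective value is
$$\operatorname{cost}(W)=\sum_k\|\Lambda_kW-WA_k\|_F^2.$$
We want to bound OPT by the cost of an arbitrary fractional solution.

### 2.3 Related work

Jacobi methods for this problem are due to Bunse-Gerstner et al. (1993) and Cardoso & Souloumiac (1996). Li et al. (2022) extract approximate common eigenvectors one at a time. The closest global guarantee is that of He & Kressner (2024, Theorem 8), quoted above. Gilman et al. (2022) study a related semidefinite relaxation for sums of quadratic forms and give conditions for tightness near jointly diagonalizable instances. We know of no published bound on the gap of (2.2) that is uniform in $n$.

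In the normalized Frobenius norm, Glebsky (2010) and Filonov & Kachkovskiy (2010) showed that two Hermitian contractions with commutator of size $\delta$ are within $O(\delta^{1/6})$ and $O(\delta^{1/4})$, respectively, of a commuting pair. Bansil & Kachkovskiy (2026) obtained $O(\delta^{1/3})$, which is sharp if one approximant must commute with its original. They treat larger families by iteration and do not expect the resulting bound to be optimal.

In the spectral norm, almost commuting pairs are near commuting pairs (Lin, 1997; Friis & Rørdam, 1996; Kachkovskiy & Safarov, 2016), and the same holds over the reals (Loring & Sørensen, 2010). From Friis and Rørdam we take the method of opening holes in a planar spectrum by polar decomposition and then cutting the resulting graph. The use of symmetric polar decompositions follows Loring and Sørensen. Avoiding a small singular set by a random shift goes back to Federer & Fleming (1960) and Hardt & Lin (1987).

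The energies of a basis and of its projector correspond to the spread and the gauge-invariant spread of Marzari & Vanderbilt (1997). For complex projectors there are topological obstructions to localized bases (Hastings & Loring, 2010; Monaco et al., 2018). Our proof uses real symmetry in an essential way.

## 3 Methodology

### 3.1 Two-stage algorithm

The first stage finds a fractional solution. It adds one matrix at a time, which avoids a grid of size exponential in $m$.

> **Algorithm 1: Semidefinite initialization**
>
> 1. Let $X_1=\operatorname{spec}(A_1)$.
> 2. For $k=2,\dots,m$, solve (2.2) for $A_1,\dots,A_k$ on $X_{k-1}\times\operatorname{spec}(A_k)$. Take an optimal solution with at most $n^2$ nonzero blocks, and let $X_k$ be its support.
> 3. Split the last solution into rank-one terms and return $W$.

To obtain the sparse solution in line 2, optimize over nonnegative rescalings of the blocks. This is a linear program with at most $n^2$ equality constraints, so a basic optimal solution suffices.

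The second stage builds a localized basis for the column space of $K=WW^T$. It maintains a real contraction $Y$ whose rows are the sites and whose columns, called *labels*, also carry positions. Progress is measured by
$$\operatorname{err}(Y)=\|I-Y^TY\|_F+\|K-YY^T\|_F.$$

> **Algorithm 2: Multiscale rounding**
>
> 1. Let $K=WW^T$ and $\sigma=\{\mathcal E(K)/n\}^{1/2}$, and let $Y$ have no columns.
> 2. While $\operatorname{err}(Y)>1/4$, perform one refinement step (Appendix C) and replace $\sigma$ by $L\sigma$:
>    - *Prune* the directions in which $Y$ is inaccurate.
>    - *Complete* $Y$ with vectors localized in a randomly shifted triangulation.
>    - *Correct* the result by a polynomial approximation of the polar factor.
> 3. Let $U=KY(Y^TKY)^{-1/2}$ and return $Q=W^TU$.

If $\mathcal E(K)=0$, then $K$ is block diagonal by position, and we obtain $U$ by diagonalizing its blocks.

Running times refer to real arithmetic, with spectral decompositions and semidefinite programs solved exactly. Randomness affects only the running time.

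### 3.2 Selection of tuning parameters

A refinement step uses an accuracy $\varepsilon$, an overlap width $\tau$, a degree parameter $\ell$ and the scale ratio $L$. All four depend only on $m$. We first fix $\varepsilon=(2m)^{-C_0}$. We then take $\tau=(2m)^{-C_1}$ with $C_1$ sufficiently large, $\ell=\lceil2\log_2(1/\tau)\rceil$, and $L=M\ell/\tau$.

## 4 Theory

### 4.1 Preliminaries

At scale $\sigma$ the algorithm uses only a short-range version of $K$. Let $\kappa$ be the autocorrelation of $\sqrt2\cos(\pi t)\mathbf 1(|t|\le1/2)$. It is positive definite, is supported in $[-1,1]$, takes values in $[0,1]$, and satisfies $1-\kappa(t)\le\pi^2t^2/2$. Define
$$(K_\sigma)_{xy}=K_{xy}\prod_{k}\kappa\{(x_k-y_k)/\sigma\},\qquad \mu(\sigma)=\|K-K_\sigma\|_F.$$
Then $K_\sigma$ has range $\sigma$. The Schur product theorem, applied to $K$ and $I-K$, gives $0\preceq K_\sigma\preceq I$.

An entry at Euclidean distance $d$ has relative error at most $\min(1,5d^2/\sigma^2)$. Summing two geometric series gives, for $\sigma_j=L^j\sigma_0$ and $L\ge2$,
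$$\sum_{j\ge0}\sigma_j^2\mu(\sigma_j)^2\le14\,\mathcal E(K).\tag{4.1}$$

### 4.2 Main Results

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all real symmetric $A_1,\dots,A_m$ and every fractional solution $W$, Algorithm 2 returns $Q\in\mathcal O(n)$ with $f(Q)\le(2m)^C\operatorname{cost}(W)$. Its expected running time is polynomial in $N$ and $m$. In particular,*
$$\mathrm{SDP}\le\mathrm{OPT}\le(2m)^C\,\mathrm{SDP}.$$

With the initialization bound in §4.4, the two algorithms give $f(Q)\le M\cdot\mathrm{OPT}$ in expected time polynomial in both $n$ and $m$. They also certify the lower bound $\mathrm{OPT}\ge\operatorname{cost}(W)/(4m^2)$.

For example, suppose $A_k=\Sigma_k+E_k$, where the $\Sigma_k$ have common principal components. The fitted commuting family is then within squared distance $M\sum_k\|E_k\|_F^2$ of $(\Sigma_k)$, for arbitrary errors and eigenvalue multiplicities.

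Theorem 4.1 follows from a statement about subspaces.

**Theorem 4.2.** *Let $K$ be a real projection indexed by finitely many sites in $\mathbb R^m$. Algorithm 2 finds a real $U$, with positions for its columns, such that*
$$U^TU=I,\qquad UU^T=K,\qquad \mathcal E(U)\le(2m)^C\mathcal E(K).$$

By (2.1), every such $U$ has $\mathcal E(U)\ge\mathcal E(K)/4$. No condition is placed on the density of the sites or on pointwise decay of $K$.

Fractional solutions are much easier to construct than bases, which leads to two consequences.

**Corollary 4.3.** *For real symmetric $A_1,\dots,A_m$ the following hold.*

*(a) If $\delta^2=n^{-1}\sum_{k<l}\|[A_k,A_l]\|_F^2$, then $(\mathrm{OPT}/n)^{1/2}\le(2m)^C\delta^{1/2}$.*

*(b) For real symmetric $B_1,\dots,B_m$ of any common size, $\mathrm{OPT}(A)\le(2m)^C\,\mathrm{OPT}(A\oplus B)$.*

The exponent in (a) is optimal, even for contractions. Multiplying a fixed noncommuting family by $t\to0$ multiplies the left side by $t$ and $\delta$ by $t^2$. Part (b) says that extra dimensions improve the fit by at most a dimension-free factor.

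### 4.3 Linear Convergence

When comparing matrices with different label sets, we fill the missing columns with zeros.

**Theorem 4.4.** *There is $L\in[2,M]$, depending only on $m$, with the following property. Given a real contraction $Y$ of range $\sigma$, a refinement step returns a real contraction $Y^+$ of range $L\sigma$ with*
$$\operatorname{err}(Y^+)\le\frac{\operatorname{err}(Y)}{2L}+M\mu(\sigma),\qquad\|Y^+-Y\|_F\le M\{\operatorname{err}(Y)+\mu(\sigma)\}.$$
*Surviving labels keep their positions.*

Thus the error shrinks faster than the range grows. The reason is geometric. We cover $\mathbb R^m$ by cells of diameter about $\sigma/\tau$ that overlap in thin layers. Real symmetry lets us separate the cells wherever at most three meet. Four cells meet only near a set of codimension three, which carries a fraction of order $\tau^3$ of the squared error. The error therefore shrinks by about $\tau^{3/2}$, while the range grows by about $1/\tau$.

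### 4.4 Quality of the Initialization

**Proposition 4.5.** *Algorithm 1 returns a fractional solution with $N\le n^3$ and $\operatorname{cost}(W)\le4m^2\,\mathrm{SDP}$.*

## 5 Discussion

We have not optimized the exponent $C$, and we make no claim that the rounding scheme is competitive in practice. The guarantee is most informative when $m$ is small relative to $n$. The correct dependence of the gap on $m$ remains open. It would also be useful to replace $m$ by an intrinsic dimension of the joint spectrum, and to obtain an analogue for non-orthogonal joint diagonalization.

## A Proofs of the Main Results

This section assumes Theorem 4.4, which is proved in Appendices B and C.

### A.1 Proof of Theorem 4.2

Let $Y_j$ be the iterate at scale $\sigma_j$, and put $e_j=\operatorname{err}(Y_j)$ and $d_j=\|Y_{j+1}-Y_j\|_F$. Since $e_0=\sqrt n$, we have $\sigma_0^2e_0^2=\mathcal E(K)$. Theorem 4.4 gives
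$$\sigma_{j+1}e_{j+1}\le\tfrac12\sigma_je_j+M\sigma_j\mu(\sigma_j).$$
Taking $\ell_2$ norms over $j$ and using (4.1),
$$\sum_j\sigma_j^2e_j^2\le M\mathcal E(K),\qquad\sum_j\sigma_j^2d_j^2\le M\mathcal E(K).$$
In particular $e_j\le M\sqrt n\,L^{-j}$, so the loop ends after $J=O\{\log(mn)\}$ steps.

The matrix $Y_j$ vanishes at distances greater than $\sigma_j$. Hence the part of $Y_J$ at such distances has Frobenius norm at most $\sum_{i\ge j}d_i$. For $j=0$ this bound covers all of $Y_J$, because $Y_0=0$. Grouping entries by distance and using Young's convolution inequality,
$$\mathcal E(Y_J)\le m\sum_{j<J}\sigma_{j+1}^2\Big(\sum_{i\ge j}d_i\Big)^2\le4mL^2\sum_i\sigma_i^2d_i^2\le M\mathcal E(K).$$

For any contraction $Y$, the identity $(I-K)Y=(YY^T-K)Y+Y(I-Y^TY)$ gives
$$\|(I-K)Y\|_F\le\operatorname{err}(Y).\tag{A.1}$$
Put $B=KY_J$. Then $\|I-B^TB\|\le e_J+e_J^2\le1/2$ and $\|K-BB^T\|\le1/4$. So $B$ is injective and has the same column space as $K$. Thus $U=B(B^TB)^{-1/2}$ satisfies $U^TU=I$ and $UU^T=K$.

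Finally, $U=B\sum_{i\ge0}a_i(I-B^TB)^i$, where $a_i=\binom{2i}{i}4^{-i}\le1$. By (2.1),
$$\mathcal E(U)^{1/2}\le\mathcal E(B)^{1/2}\sum_{i\ge0}(1+4i)2^{-i}\le10\{\mathcal E(K)^{1/2}+\mathcal E(Y_J)^{1/2}\}.\qquad\square$$

### A.2 Proof of Theorem 4.1

Since $(I-K)WA_k=0$,
$$\mathcal E(K)=2\sum_k\|(I-K)\Lambda_kW\|_F^2\le2\operatorname{cost}(W).$$
The matrix $Q=W^TU$ is orthogonal. Let the diagonal matrix $D_k$ list the $k$th coordinates of the labels. Then
$$A_kQ-QD_k=(WA_k-\Lambda_kW)^TU+W^T(\Lambda_kU-UD_k).$$
Therefore $f(Q)\le2\operatorname{cost}(W)+2\mathcal E(U)\le M\operatorname{cost}(W)$.

Each step adds at most $(m+1)N$ labels and uses polynomially many matrix products and factorizations. The triangulations are evaluated only at sites and labels. This gives the running time. $\square$

### A.3 Proof of Proposition 4.5

Let $c_k$ be the value found at stage $k$, with $c_1=0$, and let $W$ be the solution from stage $k-1$. Take any fractional solution $V$ for $A_1,\dots,A_k$, with rows $v_y$ at positions $y=(y',y_k)$. Write its cost as $c=c'+c''$, where $c''$ is the contribution of $A_k$.

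For $G=WV^T$ and $l<k$,
$$\Lambda_lG-G\Lambda_l'=(\Lambda_lW-WA_l)V^T-W(\Lambda_l'V-VA_l)^T.$$
Column $y$ of $G$ has norm $\|v_y\|_2$, so
$$\sum_y\|v_y\|_2^2\operatorname{dist}(y',X_{k-1})^2\le\sum_{x,y}G_{xy}^2\|x-y'\|_2^2\le(\sqrt{c_{k-1}}+\sqrt{c'})^2.$$
The same argument with an eigenbasis of $A_k$ gives $\sum_y\|v_y\|_2^2\operatorname{dist}\{y_k,\operatorname{spec}(A_k)\}^2\le c''$.

Move each $y$ to its nearest point in $X_{k-1}\times\operatorname{spec}(A_k)$. This increases the square root of the cost by at most $\sqrt{c_{k-1}}+\sqrt c$. The infimum of $c$ is at most SDP, so $\sqrt{c_k}\le\sqrt{c_{k-1}}+2\sqrt{\mathrm{SDP}}$. Summing over $k$ proves the cost bound. There are at most $n^2$ blocks of rank at most $n$, so $N\le n^3$. $\square$

### A.4 Proof of Corollary 4.3

For (a), we use successive unsharp measurements, a standard device in quantum measurement theory. Assume $\delta>0$. Let $\phi(t)=\cos(\pi t/2)\mathbf 1(|t|\le1)$. The map $t\mapsto\{\phi(t-j)\}_{j\in\mathbb Z}$ takes values in the unit sphere of $\ell_2$ and is $\pi/2$-Lipschitz.

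For $s>0$, let $V_k$ stack the blocks $\phi(A_k/s-jI)$, and give block $j$ the $k$th coordinate $sj$. Then $V_k$ is an isometry. Working in an eigenbasis of $A_k$, we get
$$\|\Lambda_kV_k-V_kA_k\|\le s,\qquad\|(I\otimes A_l)V_k-V_kA_l\|_F\le\frac{\pi}{2s}\|[A_k,A_l]\|_F.$$
Let $W=V_m\cdots V_1$, where each factor acts on every block produced so far. The blocks $G_j$ of a partial product $G$ satisfy $\sum_jG_jG_j^T=I$. Hence $\|(I\otimes a)G\|_F=\|a\|_F$ for every $a$ with $n$ columns.

In $\Lambda_kW$, commute $\Lambda_k$ past $V_m,\dots,V_{k+1}$, replace $\Lambda_kV_k$ by $V_kA_k$, and move $A_k$ past the remaining factors. This gives
$$\|\Lambda_kW-WA_k\|_F\le s\sqrt n+\frac\pi{2s}\sum_{l<k}\|[A_k,A_l]\|_F.$$
Thus $\operatorname{cost}(W)\le mn\{s+\pi\delta/(2s)\}^2$, which equals $2\pi mn\delta$ for the best $s$. Apply Theorem 4.1.

For (b), let $\tilde Q$ be optimal for $A\oplus B$. The first $n$ columns of $\tilde Q^T$, with the fitted joint eigenvalues as positions, form a fractional solution for $A$ of cost at most $\mathrm{OPT}(A\oplus B)$. $\square$

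## B Rounding When at Most Three Cells Meet

### B.1 Approximate representations

Fix $\eta>0$ and $\varepsilon\in(0,1)$. We separate errors that are small in spectral norm from errors that are small in Frobenius norm by setting
$$\|a\|_\eta=\min\{\|a'\|+\|a''\|_F/\eta:\ a=a'+a''\}.$$
This norm is at most $\|a\|$, is invariant under transposition and conjugation, and satisfies $\|bac\|_\eta\le\|b\|\,\|a\|_\eta\|c\|$.

Write $a\approx b$ if $\|a-b\|_\eta\le(2m)^C\varepsilon^{1/C}$. This relation is preserved by sums of $M$ terms and by multiplication by matrices of norm at most $M$. All constants in this section are independent of $\varepsilon$ and $\eta$.

Suppose that for each *color* $v\in\{0,\dots,m\}$ we have a family of disjoint sets of sites, called *cells*. A matrix is *$v$-local* if it is a sum of matrices each supported, in rows and columns, on one cell of color $v$.

Let $\Delta_1\subset\Delta_2$ be the sets of probability vectors $\varphi=(\varphi_0,\dots,\varphi_m)$ with at most two and at most three nonzero entries, equipped with the $\ell_\infty$ metric. Thus $\Delta_1$ is a complete graph, and $\Delta_2$ has its triangles filled in.

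Put $\|g\|_{\rm Lip}=\sup|g|+\operatorname{Lip}(g)$, and call $g$ *tame* if $\|g\|_{\rm Lip}\le M$. For a continuous function it suffices to check this on each face. Indeed, two points at distance $d<1/10$ are both within $Cd$ of the intersection of their faces.

An *approximate representation* of $\Delta_1$ or $\Delta_2$ is a linear map $\Theta$ from complex Lipschitz functions to matrices indexed by sites, such that:

- **(R1)** $\Theta(g)^T=\Theta(g)$, $\Theta(\bar g)=\Theta(g)^*$, and $\|\Theta(g)\|\le M\sup|g|$.
- **(R2)** $\Theta(g)\Theta(h)\approx\Theta(gh)$, uniformly over $\|g\|_{\rm Lip},\|h\|_{\rm Lip}\le1$.
- **(R3)** $\Theta(g)$ is $v$-local whenever $g$ vanishes on $\{\varphi_v=0\}$.

For general $g$ and $h$, the error in (R2) scales with $\|g\|_{\rm Lip}\|h\|_{\rm Lip}$.

**Proposition B.1.** *From an approximate representation $\Theta$ of $\Delta_2$, one can construct real $v$-local projections $P_v$ with $P_vP_{v'}\approx0$ for $v\ne v'$ and $\sum_vP_v\approx\Theta(1)$.*

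### B.2 Auxiliary facts

**Rounding.** If $a$ is Hermitian and $a^2\approx a$, then its spectral projection $\mathbf 1(a>1/2)$ is $\approx a$. This follows from $|\mathbf 1(t>1/2)-t|\le2|t^2-t|$.

**Symmetric polar factors.** Takagi's factorization writes every complex symmetric matrix as $T=V\Sigma V^T$, with $V$ unitary and $\Sigma$ nonnegative diagonal (Horn & Johnson, 2013, §4.4). Hence $T=u|T|$, where $u=VV^T$ is a symmetric unitary and $|T|=(T^*T)^{1/2}$. Since $u-T=u(I+|T|)^{-1}(I-T^*T)$,
$$T^*Ta\approx a\quad\text{implies}\quad ua\approx Ta.\tag{B.1}$$
The real and imaginary parts of a symmetric unitary are commuting real symmetric matrices. Its spectral projections are therefore real. Block-diagonal matrices are always factored block by block.

**From powers to functions.** Suppose $\mathcal R(f)$ is linear in a function $f$ on the unit circle, and $\|\mathcal R(f)\|\le M\sup|f|$. Suppose also that $\|\mathcal R(z^k)\|_\eta\le k^2\gamma$ for all $k\in\mathbb Z$, where $\gamma=M\varepsilon^{1/C}$. Then
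$$\mathcal R(f)\approx0\quad\text{uniformly over tame } f.\tag{B.2}$$
To see this, note that the Fejér mean of degree $D$ is within $M/\sqrt D$ of $f$ and has coefficients bounded by $M$. The error is thus at most $M/\sqrt D+MD^3\gamma$. Take $D=\lceil\gamma^{-1/4}\rceil$.

**Cutting a circle.** Identify $s\in[0,1)$ with $e^{2\pi is}$, so that functions of $s$ can be applied to unitaries. Let $\psi$ be $0$ on $[0,1/4]$, $1$ on $[3/4,1]$, and linear between. Put
$$\xi(s)=\mathbf 1(s>1/2)-\psi(s).$$

**Lemma B.2.** *Let $\Theta$ be an approximate representation, $\omega$ a tame function of modulus one, and $w$ a unitary with $w\approx I+\Theta(\omega-1)$. Let $g$ be tame, and suppose $g=g_0(s)$ wherever $\omega=e^{2\pi is}\ne1$, with $g_0$ tame on $[0,1]$.*

*(a) If $g_0(0)=g_0(1)=0$ and $g=0$ wherever $\omega=1$, then $\Theta(g)\approx g_0(w)$.*

*(b) In all cases, $\Theta(g)\xi(w)\approx\xi(w)\Theta(g)\approx(g_0\xi)(w)$.*

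*Proof.* Put $w_k=I+\Theta(\omega^k-1)$. We have $\|\omega^k-1\|_{\rm Lip}\le Mk$ for $k\ge0$, so (R2) gives $\|ww_k-w_{k+1}\|_\eta\le(k+1)\gamma$. Hence $\|w^k-w_k\|_\eta\le k^2\gamma$. Negative powers follow by taking adjoints. Now (a) is (B.2) for $\mathcal R(f)=f(w)-f(1)I-\Theta\{f\circ\omega-f(1)\}$.

For (b), let $\zeta(s)=\min\{1,4s,4(1-s)\}$, so that $\zeta\xi=\xi$. Applying (a) twice,
$$\Theta(g)\zeta(w)\approx\Theta\{g\cdot(\zeta\circ\omega)\}\approx(g_0\zeta)(w).$$
Multiply on the right by $\xi(w)$. The other order is handled in the same way. $\square$

### B.3 Opening a hole in each triangle

On a triangle $F$ with colors $v_0,v_1,v_2$, define polar coordinates by
$$\rho\,\theta=20\sum_{j=0}^2e^{2\pi ij/3}\varphi_{v_j},\qquad\rho\ge0,\quad|\theta|=1.$$
On the disc $\rho\le8$ all three coordinates are at least $1/15$. We extend functions supported in this disc by zero to $\Delta_2$. Call a function *annular* if it is supported in $2\le\rho\le7$.

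We use four functions of $\rho$, linear between the stated pieces.

| Function | Equal to $1$ on | Equal to $0$ on |
|---|---|---|
| $\chi$ | $[2,7]$ | $[0,1]\cup[8,\infty)$ |
| $\alpha$ | $[3,6]$ | $[0,2]\cup[7,\infty)$ |
| $\beta$ | $[0,3]$ | $[4,\infty)$ |
| $t$ | $[0,5]$ | $[6,\infty)$ |

The angle $\theta$ has no continuous extension to the center of $F$. The next lemma extends it as a matrix.

**Lemma B.3.** *There is a symmetric unitary $u$, block diagonal with respect to the cells of each color of $F$, such that*
$$u\Theta(g)\approx\Theta(\theta g)\approx\Theta(g)u\quad\text{for tame annular }g,\tag{B.3}$$
$$u\Theta(\beta)\approx\Theta(\beta)u.\tag{B.4}$$

*Proof.* For each color of $F$, partition the sites into the cells of that color and the remaining set. By (R3), all matrices below can be taken block diagonal for the common refinement of these three partitions.

*Step 1: a first polar factor.* Let $T=\Theta(\chi\theta)$, and let $u_0$ be a symmetric polar factor of $T$. For annular $g$ we have $T^*T\Theta(g)\approx\Theta(g)$. By (B.1) and transposition, $u_0$ satisfies (B.3).

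*Step 2: a compatible cut.* Let $\omega=e^{2\pi it}$ and $a=I+\Theta(\omega-1)$. Then $a$ is symmetric and $a^*a\approx I$. Since $\omega-1$ is annular, $u_0a\approx au_0$.

Take a square root $u_0^{1/2}$ by spectral calculus. It is a symmetric unitary. The transpose of $u_0^{1/2}au_0^{-1/2}$ is $u_0^{-1/2}au_0^{1/2}$, and their difference is
$$u_0^{-1/2}(u_0a-au_0)u_0^{-1/2}\approx0.$$
Let $w'$ be a symmetric polar factor of the average of these two matrices, and put $w=u_0^{-1/2}w'u_0^{1/2}$. By (B.1), $w\approx a$.

The matrix $c=\xi(w)$ is Hermitian, and $u_0c=u_0^{1/2}\xi(w')u_0^{1/2}$ is symmetric. Therefore
$$u_0c=\bar cu_0.\tag{B.5}$$
Put $b=\Theta\{\psi(t)\}$. By Lemma B.2,
$$(b+c)^2-(b+c)\approx\{(\psi+\xi)^2-(\psi+\xi)\}(w)=0.$$
Rounding gives a Hermitian projection $p\approx b+c$.

*Step 3: $T$ nearly intertwines $p$ and $\bar p$.* Let $d=\Theta\{\psi(t)-\beta\}+c$, so that
$$p\approx\Theta(\beta)+d,\qquad\bar p\approx\Theta(\beta)+\bar d.$$
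The function $\psi(t)-\beta$ is real and supported in $3\le\rho\le6$. Thus (B.3) for $u_0$ and (B.5) give $u_0d\approx\bar du_0$.

By (R2) and Lemma B.2(b), $d\approx\Theta(\alpha)d$. Transposing gives $\bar d\approx\bar d\,\Theta(\alpha)$. Since $\alpha$ is annular, every unitary $u$ satisfying (B.3) obeys
$$ud\approx Td,\qquad\bar du\approx\bar dT.\tag{B.6}$$
Applying this to $u_0$ gives $Td\approx\bar dT$. Also $T\Theta(\beta)\approx\Theta(\beta)T$ by (R2). Hence $Tp\approx\bar pT$.

*Step 4: a second polar factor.* It follows that
$$T'=\bar pTp+(I-\bar p)T(I-p)\approx T.$$
Write $p=S_1S_1^*$ and $I-p=S_2S_2^*$ with isometries $S_j$. Let $u_j$ be a symmetric polar factor of the symmetric matrix $S_j^TTS_j$. Then
$$u=\bar S_1u_1S_1^*+\bar S_2u_2S_2^*$$
is a symmetric polar factor of $T'$, and $up=\bar pu$ exactly.

Since $T'\approx T$, the argument of Step 1 gives (B.3) for $u$. By (B.6), $ud\approx\bar du$. Subtracting this from $up=\bar pu$ gives (B.4). $\square$

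Real symmetry is essential in Step 4. The two projections intertwined by $T$ are conjugates of each other, so they have equal rank in every block.

### B.4 Proof of Proposition B.1

*Step 1: passing to the graph.* For each triangle $F$, let $u_F$, $\beta_F$ and $\theta_F$ be as above. Let $\Pi$ project each triangle radially from its center onto its boundary. For a Lipschitz function $g$ on $\Delta_1$, define $g_F$ on the circle by $g_F(\theta_F)=g\circ\Pi$ on $F$. Put
$$g^\flat=\Big(1-\sum_F\beta_F\Big)\,g\circ\Pi .$$
Both $g_F$ and $g^\flat$ have Lipschitz norm at most $C\|g\|_{\rm Lip}$. Define
$$\Theta'(g)=\Theta(g^\flat)+\frac12\sum_F\{\Theta(\beta_F)g_F(u_F)+g_F(u_F)\Theta(\beta_F)\}.$$
Then $\Theta'(1)=\Theta(1)$, and (R1) holds.

For (R3), suppose $g$ vanishes on $\{\varphi_v=0\}$. Then so does $g^\flat$. Triangles without color $v$ have $g_F=0$. For the other triangles, $\Theta(\beta_F)$ is $v$-local and $u_F$ preserves the cells of color $v$.

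For (R2), iterate (B.3) and (B.4), noting that $\theta_F^ka$ is annular with Lipschitz norm at most $M(1+|k|)$ whenever $a$ is tame and annular. By (B.2), $g_F(u_F)$ commutes with $\Theta(\beta_F)$ up to $\approx$, and
$$g_F(u_F)\Theta(a)\approx\Theta(a)g_F(u_F)\approx\Theta(a\cdot g\circ\Pi)$$
for such $a$.

Now expand $\Theta'(g)\Theta'(h)$, and write $k_F=\beta_F(1-\beta_F)\,(gh)\circ\Pi$. Products from different triangles are $\approx0$, because the $\beta_F$ have disjoint supports. The function $\beta_F(1-\beta_F)$ is annular, so each of the two cross terms for $F$ is $\approx\Theta(k_F)$. The product of the two terms belonging to $F$ is
$$\approx\Theta(\beta_F^2)(gh)_F(u_F)\approx\Theta(\beta_F)(gh)_F(u_F)-\Theta(k_F).$$
Since $g^\flat h^\flat+\sum_Fk_F=(gh)^\flat$, the total is $\approx\Theta'(gh)$. So $\Theta'$ is an approximate representation of $\Delta_1$.

*Step 2: cutting the edges.* Parametrize each edge $e$ by $s=\varphi_v$, where $v$ is its larger color. Let $\omega_e=e^{2\pi is}$ on $e$ and $\omega_e=1$ elsewhere. Let $w_e$ be a symmetric polar factor of $I+\Theta'(\omega_e-1)$. By (B.1), Lemma B.2 applies to it.

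The matrix $c_e=\xi(w_e)$ is real symmetric. It is local for both colors of $e$, since $w_e$ preserves their cells and is the identity outside them. For $e\ne e'$, Lemma B.2 gives
$$c_ec_{e'}\approx c_e\,\Theta'(\zeta\circ\omega_e)\,c_{e'}\approx0.$$

Let $f_v=\psi(\varphi_v)$, so that $\sum_vf_v=1$ on $\Delta_1$. Let $o_{ve}$ be $1$ if $v$ is the larger color of $e$, $-1$ if it is the smaller, and $0$ otherwise. The matrices
$$\tilde P_v=\Theta'(f_v)+\sum_eo_{ve}c_e$$
are real symmetric and $v$-local, and they sum to $\Theta(1)$.

On each edge, the functions $f_{ve}=f_v|_e+o_{ve}\xi$ are indicators of disjoint sets. The function $f_vf_{v'}-\mathbf 1(v=v')f_v$ vanishes at all vertices, so Lemma B.2(a) applies to its restriction to each edge. Using Lemma B.2(b) for the cross terms,
$$\tilde P_v\tilde P_{v'}-\mathbf 1(v=v')\tilde P_v\approx\sum_e\{f_{ve}f_{v'e}-\mathbf 1(v=v')f_{ve}\}(w_e)=0.$$
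Take $P_v=\mathbf 1(\tilde P_v>1/2)$. $\square$

## C Proof of Theorem 4.4

### C.1 Geometry of the cells

We use the Freudenthal triangulation of $R\mathbb Z^m$, which divides each cube according to the order of the coordinates. Color the vertex $z$ by $\sum_kz_k/R$ modulo $m+1$. Each simplex has exactly one vertex of each color.

Let $b_z$ be the barycentric coordinate of $z$, extended by zero, and call $\{b_z>0\}$ the cell of $z$. Barycentric coordinates are the gaps between the ordered fractional parts of $x/R$. This gives the following facts.

- Each $b_z$ is $2/R$-Lipschitz for $\ell_\infty$, and the cell of $z$ lies within distance $R$ of $z$.
- Cells of one color are disjoint, and a point lies in at most $m+1$ cells.
- Under a uniformly random shift of the triangulation, the gaps at a fixed point are uniformly distributed on the probability simplex.

Let $b_v$ be the sum of the $b_z$ of color $v$. For $0<\tau\le1/(4m+4)$, define the probability vector
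$$\varphi_v(x)\propto\Big\{b_v(x)-\max_{v'}b_{v'}(x)+\tau\Big\}_+.$$
The normalizing sum is at least $\tau$, so $\varphi$ is $4(m+2)/(\tau R)$-Lipschitz. If $\varphi_v(x)>0$, then $b_v(x)\ge1/(2m+2)$.

Call $x$ *bad* if $\varphi(x)\notin\Delta_2$. In that case four barycentric coordinates, including a largest one, are within $\tau$ of each other. Their sum $s$ is at least $1/(m+1)$. Given their sum, four fixed gaps are uniform on a three-dimensional simplex, so they are within $\tau$ of each other with probability at most $C(\tau/s)^3$. A union bound gives
$$\operatorname{pr}(x\text{ is bad})\le M\tau^3.\tag{C.1}$$

We also need a commutator estimate. Let $g$ be real diagonal, and suppose $|g_{xx}-g_{yy}|\le\gamma$ whenever $a_{xy}\ne0$. Then
$$\|[g,a]\|\le4\gamma\|a\|.\tag{C.2}$$
Indeed, rounding $g$ down to multiples of $\gamma$ changes the commutator by at most $2\gamma\|a\|$. With respect to the resulting level sets, $a$ is block tridiagonal, and each of its two off-diagonals has norm at most $\|a\|$.

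### C.2 The refinement step

Write $\mu=\mu(\sigma)$ and $h=\operatorname{err}(Y)+\mu$. We may assume $h>0$.

*Step 1: pruning.* Let $D$ stack $I-Y^TY$ above $(I-K_\sigma)Y$. It has range $2\sigma$, and $\|D\|_F\le2h$ by (A.1).

Take the triangulation of mesh $5(m+1)\sigma$. Assign each label to a vertex at which its barycentric coordinate is largest. The columns of $D$ assigned to $z$ are then supported in the cell of $z$.

Put $\lambda=\varepsilon/\sqrt{m+1}$. In the group of labels assigned to $z$, let $E_z$ be the span of the right singular vectors of those columns with singular value above $\lambda$. Then
$$d:=\sum_z\dim E_z\le4h^2/\lambda^2.$$
Mark $\dim E_z$ labels in the group. Choose an orthogonal map within the group that sends the marked coordinate subspace onto $E_z$ and fixes every vector orthogonal to both. The direct sum $O$ of these maps satisfies $\|O-I\|_F^2\le8d$.

Let $Y_1$ be $YO$ with the marked columns deleted. It is a contraction of range $r/2$, where $r=22(m+1)\sigma$, and $\|Y_1-Y\|_F\le8h/\lambda$.

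Each row of $D$ meets at most $m+1$ groups. By Cauchy–Schwarz, $D$ has norm at most $\sqrt{m+1}\,\lambda=\varepsilon$ on the orthogonal complement of $\bigoplus_zE_z$. Hence
$$\|I-Y_1^TY_1\|\le\varepsilon,\qquad\|(I-K_\sigma)Y_1\|\le\varepsilon.\tag{C.3}$$

Put $G=Y_1Y_1^T$ and $q=K_\sigma-G$. The matrix $q$ is a real symmetric contraction of range $r$, with $\|q\|_F\le17h/\lambda$. Moreover,
$$q^2-q=(K_\sigma^2-K_\sigma)+(I-K_\sigma)G+G(I-K_\sigma)+(G^2-G).\tag{C.4}$$
The first term has Frobenius norm at most $3\mu$. Each of the others has spectral norm at most $\varepsilon$.

*Step 2: completion.* Take a randomly shifted triangulation of mesh $R=r/(\varepsilon\tau)$. Let $q_0$ be $q$ with the rows and columns of bad sites set to zero. By (C.1) and Markov's inequality, with probability at least $1/2$,
$$\|q-q_0\|_F\le M\tau^{3/2}h/\varepsilon.$$
Redraw the shift until this holds. With this value of $M$, set
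$$\eta=(\mu+M\tau^{3/2}h/\varepsilon)/\varepsilon.$$
In the notation of Appendix B, we then have $K_\sigma\approx K$ and $q_0\approx q$. By (C.4), also $q_0^2\approx q_0$.

For a function $g$ on $\Delta_2$, define
$$\Theta(g)=q_0\operatorname{diag}[g\{\varphi(x)\}]\,q_0,$$
with zeros on the diagonal at bad sites. Property (R1) is immediate.

Between sites coupled by $q_0$, the map $\varphi$ changes by at most $4(m+2)\varepsilon$. Applying (C.2) to the real and imaginary parts of $g$, and using $q_0^2\approx q_0$, gives (R2).

If $\varphi_v(x)>0$, then $b_v(x)\ge1/(2m+2)>2r/R$. So column $x$ of $q_0$ is supported in one cell of color $v$, which gives (R3).

Proposition B.1 now supplies projections $P_v$ with $P_vP_{v'}\approx0$ and $\sum_vP_v\approx q$. In particular, $qP_v\approx P_v$. Write $P_v=Z_vZ_v^T$, where the columns of $Z_v$ are real, orthonormal, and each supported in one cell. Give each column a new label positioned at the vertex of its cell. By (C.3), $Y_1^Tq\approx0$, and hence $Y_1^TZ_v\approx0$.

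Set
$$Z=[\,Y_1,\ \tilde Z_0,\ \dots,\ \tilde Z_m\,],\qquad\tilde Z_v=(I-G)(I-P_0)\cdots(I-P_{v-1})Z_v.$$
If $0\preceq a,b\preceq I$, then $a+(I-a)b(I-a)\preceq I$. Applying this repeatedly shows that $Z$ is a contraction. Its range is at most $(2m+2)R$.

Since $\tilde Z_v\approx Z_v$, we have $Z^TZ\approx I$ and $ZZ^T\approx K$. Therefore $B=KZ\approx ZZ^TZ\approx Z$, and
$$I-B^TB\approx0,\qquad K-BB^T\approx0,\qquad P_v-P_vqP_v\approx0.\tag{C.5}$$

The constants in (C.5) do not depend on $\varepsilon$ or $\tau$. Fix $\varepsilon=(2m)^{-C_0}$ so that every matrix in (C.5) has $\|\cdot\|_\eta\le1/4$. From now on $M$ may absorb powers of $1/\varepsilon$, but it remains independent of $\tau$. In particular, $\eta\le M(\mu+\tau^{3/2}h)$.

Compressing the last relation in (C.5) by $P_v$ gives
$$\|P_v\|_F\le\|q\|_F+\tfrac14\|P_v\|_F+\tfrac14\eta.$$
So at most $Mh^2$ labels were added, and at most $Mh^2$ were deleted in Step 1. Together with (A.1), this yields
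$$\|B-Y\|_F+\|I-B^TB\|_F+\|K-BB^T\|_F\le Mh.\tag{C.6}$$

*Step 3: correction.* For a real contraction $X$, define
$$\mathcal P(X)=X\sum_{i=0}^{\ell-1}a_i(I-X^TX)^i,\qquad a_i=\binom{2i}i4^{-i},$$
and set $Y^+=\mathcal P(K_\sigma Z)$.

The $a_i$ decrease, and $\sum_ia_iy^i=(1-y)^{-1/2}$. Hence, for scalars $s\in[0,1]$,
$$s\le\mathcal P(s)\le1,\qquad1-\mathcal P(s)^2\le2(1-s^2)^\ell.\tag{C.7}$$
So $Y^+$ is a contraction. Its range is at most $2\ell(2m+3)R$, which we write as $L\sigma$, where $2\le L\le M\ell/\tau$. Replacing one factor at a time gives
$$\|Y^+-\mathcal P(B)\|_F\le\sum_{i<\ell}(2i+1)\mu=\ell^2\mu.\tag{C.8}$$

Let $a$ be either $I-B^TB$ or $K-BB^T$. Its eigenvalues $y_j$, in decreasing order, lie in $[0,1]$. We can write $a=a'+a''$ with $\|a'\|\le1/4$ and $\|a''\|_F\le\eta/4$. By Weyl's inequality, every $y_j>1/2$ is at most twice the $j$th singular value of $a''$. The other eigenvalues satisfy $y_j^\ell\le2^{1-\ell}y_j$. Using (C.6),
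$$\|a^\ell\|_F\le\eta+2^{1-\ell}Mh.$$

Take $\ell=\lceil2\log_2(1/\tau)\rceil$. Apply (C.7) on the label space and on the column space of $K$, and then use (C.8). This gives
$$\operatorname{err}(Y^+)\le M\tau^{3/2}\operatorname{err}(Y)+M\ell^2\mu.$$
Since $L\cdot M\tau^{3/2}\le M\ell\tau^{1/2}$, the choice $\tau=(2m)^{-C_1}$ with $C_1$ large makes the first coefficient at most $1/(2L)$. Both $L$ and $\ell$ are then at most $(2m)^C$.

Finally, (C.7) gives $\|\mathcal P(B)-B\|_F\le\|I-B^TB\|_F$. With (C.6) and (C.8), we conclude that $\|Y^+-Y\|_F\le Mh$. $\square$

## References

Bansil, M. & Kachkovskiy, I. (2026). On almost commuting matrices with respect to the normalized Hilbert–Schmidt norm. arXiv:2608.31000.

Bronstein, M. M., Glashoff, K. & Loring, T. A. (2013). Making Laplacians commute. arXiv:1307.6549.

Bunse-Gerstner, A., Byers, R. & Mehrmann, V. (1993). Numerical methods for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.* **14**, 927–949.

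Cardoso, J.-F. & Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. *IEE Proc. F* **140**, 362–370.

Cardoso, J.-F. & Souloumiac, A. (1996). Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.* **17**, 161–164.

Federer, H. & Fleming, W. H. (1960). Normal and integral currents. *Ann. Math.* **72**, 458–520.

Filonov, N. & Kachkovskiy, I. (2010). A Hilbert–Schmidt analog of Huaxin Lin's theorem. arXiv:1008.4002.

Flury, B. N. (1984). Common principal components in $k$ groups. *J. Am. Statist. Assoc.* **79**, 892–898.

Friis, P. & Rørdam, M. (1996). Almost commuting self-adjoint matrices: a short proof of Huaxin Lin's theorem. *J. Reine Angew. Math.* **479**, 121–131.

Gilman, K., Burer, S. & Balzano, L. (2022). A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653.

Glashoff, K. & Bronstein, M. M. (2013). Almost-commuting matrices are almost jointly diagonalizable. arXiv:1305.2135.

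Glebsky, L. (2010). Almost commuting matrices with respect to normalized Hilbert–Schmidt norm. arXiv:1002.3082.

Hardt, R. & Lin, F.-H. (1987). Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* **40**, 555–588.

Hastings, M. B. & Loring, T. A. (2010). Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. *J. Math. Phys.* **51**, 015214.

He, H. & Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.* **45**. Theorem numbering follows arXiv:2212.07248.

Horn, R. A. & Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Kachkovskiy, I. & Safarov, Y. (2016). Distance to normal elements in $C^*$-algebras of real rank zero. *J. Amer. Math. Soc.* **29**, 61–80.

Kuleshov, V., Chaganty, A. & Liang, P. (2015). Tensor factorization via matrix factorization. In *AISTATS*.

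Li, B., Lu, J. & Yu, Z. (2022). Vector-wise joint diagonalization of almost commuting matrices. arXiv:2205.15519.

Lin, H. (1997). Almost commuting selfadjoint matrices and applications. *Fields Inst. Commun.* **13**, 193–233.

Loring, T. A. & Sørensen, A. P. W. (2010). Almost commuting self-adjoint matrices: the real and self-dual cases. arXiv:1012.3494.

Marzari, N. & Vanderbilt, D. (1997). Maximally localized generalized Wannier functions for composite energy bands. *Phys. Rev. B* **56**, 12847–12865.

Monaco, D., Panati, G., Pisante, A. & Teufel, S. (2018). Optimal decay of Wannier functions in Chern and quantum Hall insulators. *Comm. Math. Phys.* **359**, 61–100.
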